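# SHARED AFFINE COMPENSATION IS INSTANCE-OPTIMAL FOR EXEMPLAR-FREE CLASS MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exemplar-free learners often summarize a past class by its mean and covariance, which must be revised whenever the encoder changes. In experiments, one least-squares affine map does this about as well as trained nonlinear adapters. Existing guarantees do not say whether a better rule exists. We characterize the smallest worst-case error attainable by any rule for a given pair of continuous encoders. Under a coverage condition, three quantities agree up to universal constants: this error, capped at one; the error of recovering individual old features with an affine decoder; and the largest improvement the new encoder offers a linear probe. The constants do not depend on the dimension or the architecture. As a consequence, a single affine map fitted on the current task competes with every nonlinear, class-dependent rule, including rules that know both encoders everywhere. Its competitive ratio is $O(\sqrt\kappa)$, where $\kappa$ is a condition number computed from stored and current moments. No rule using only these moments and current feature pairs has a better ratio. For Gaussian classes, the lower bound persists under small density perturbations and when moments of any fixed order are maintained.

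## 1 INTRODUCTION

In exemplar-free class-incremental learning (EFCIL), an encoder keeps changing after the images of earlier classes have been discarded. Many learners represent each such class by a feature mean and covariance and classify by Mahalanobis distance. After every task, they must predict what these statistics would be under the new encoder.

Proposed rules include weighted translations (Yu et al., 2020; Magistri et al., 2024), class-specific projections (He et al., 2025), and learned adapters (Gomez-Villa et al., 2024; Rypeść et al., 2024; Xu & Krawczyk, 2026a). Anonymous (2027) found that one shared affine map can replace four such rules with little or no loss of accuracy. That study motivates the map by the freedom in moment matching: two moments can be matched affinely even when individual features move nonlinearly. It also reports that pushing features toward affine motion improves compensation and harms new-class learning.

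These findings leave two questions open. Could a more elaborate rule do substantially better? Could an encoder exploit the freedom in moment matching, learning new features while keeping old statistics predictable?

We answer both negatively, in the worst case over classes consistent with the stored memory. The results hold for each encoder pair separately, so they do not depend on an adversarial choice of drift. Our main result is a rigidity theorem: if any rule can predict the new moments with error $\varepsilon$, then the individual features have moved affinely up to root-mean-square error $O(\varepsilon)$.

Our contributions are as follows:

- We prove that optimal compensation error, affine recovery error, and plasticity are equivalent, with dimension-free constants. For small errors, the first equivalence holds in every Schatten norm from Frobenius to operator norm (Theorem 1).
- We show that the shared least-squares map is within $O(\sqrt\kappa)$ of the best possible rule for all old classes at once, with no overlap condition on old and current data. The factor is sharp, and errors accumulate at most additively across tasks (Theorem 2, Proposition 1).
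- We prove a corresponding result for Gaussian classes and memories of any fixed order, allowing only small perturbations of the true class distribution (Theorem 3).

## 2 Related Work

**Guarantees for drift compensation.** The closest work is Anonymous (2027). It bounds the error of the shared map by the total drift and a discrepancy between old-class and current-task responses. This bound can be large even for exactly affine drift. Rao et al. (2026) bound an attention-based estimate through the Lipschitz constant of the drift and distances to anchor points. Xu & Krawczyk (2026b) convert given moment errors into margin guarantees. These are upper bounds, and none compares a rule with the best possible one. Memory lower bounds for continual learning (Knoblauch et al., 2020; Chen et al., 2022) concern hard task families rather than a given encoder update.

**Moment propagation.** Nonlinear dynamics generally prevent moment equations from closing (Kuehn, 2015), and upper bounds are available for particular Gaussian approximations (Karvonen & Särkkä, 2025). We give a quantitative converse covering all rules. Our starting point is the classical duality between moment constraints and polynomial envelopes (Isii, 1962).

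**Stability of linear structure.** The zero-error case resembles Gisin's (1990) argument that evolutions acting consistently on density matrices are linear. Approximate statements of this kind often depend on dimension, as for almost additive maps (Kalton & Peck, 1979) and almost-symmetries (Cuesta & Wolf, 2018). Dimension-free results are known for approximate homomorphisms (McKenney & Vignati, 2016) and surjective approximate isometries of the positive cone (Looi, 2026). We assume neither multiplicativity nor distance preservation. Our proof borrows the linearization strategy of geometric rigidity (Friesecke et al., 2002), a Jordan identity (Herstein, 1957), group averaging (Johnson, 1972; Kazhdan, 1982), and the solution of the Kadison–Singer problem (Marcus et al., 2015).

## 3 Analysis

We first define the best attainable compensation error and characterize it. We then compare the shared affine map with this optimum and turn to richer memories.

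### 3.1 Learning Setup and Compensation Error

Let $f,g:\mathcal X\to\mathbb R^d$ be the encoders before and after a task, with $d\ge2$. The new feature $g(x)$ need not be determined by $f(x)$. Write $\phi=(1,f)$ and $\psi=(1,g)$ as column vectors, and $P[h]=\int h\,dP$. The stored mean $\mu$ and covariance $\Sigma\succ0$ of an old class form the matrix

$$M=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}.$$

Let $\mathcal P$ contain all finitely supported distributions on $\mathcal X$ with $P[\phi\phi^\top]=M$. These are the weighted datasets consistent with the memory. The compensation target is $P[\psi\psi^\top]$ for the unknown $P\in\mathcal P$.

**Assumption 1.** *The input space $\mathcal X$ is connected, $f$ and $g$ are continuous, and $g(\mathcal X)$ lies in no affine hyperplane. The old encoder covers a neighborhood of the class:*

$$f(\mathcal X)\supseteq\{z:(z-\mu)^\top\Sigma^{-1}(z-\mu)\le16d\}.$$

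This ellipsoid has four times the root-mean-square Mahalanobis radius of the class. Section 4.1 shows that neither continuity nor coverage can be dropped.

Let $\|\cdot\|_p$ be the Schatten norm, with $p=2$ the Frobenius norm and $p=\infty$ the operator norm. We measure errors by

$$\operatorname{dist}_p(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_p,\qquad 2\le p\le\infty,$$

taken to be infinite if either matrix is singular. This is a congruence-invariant metric on positive definite matrices (Bhatia, 2007). It also describes the classifier directly. The Mahalanobis score $s(z)$ satisfies $1+s(z)=(1,z)^\top M^{-1}(1,z)$. Hence $\operatorname{dist}_\infty$ between two memories is the supremum over $z$ of the change in $\log(1+s(z))$.

**Optimal compensation error.** Define

$$\varepsilon_p=\inf_{\widehat M\succ0}\ \sup_{P\in\mathcal P}\operatorname{dist}_p\big(\widehat M,P[\psi\psi^\top]\big).\tag{1}$$

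The prediction $\widehat M$ may depend arbitrarily on the memory, the current data, and both encoders. Thus $\varepsilon_p$ bounds the worst-case error of every rule from below.

**Affine recovery error.** For an affine decoder $D$, let $r_D=\Sigma^{-1/2}(D(g)-f)$, and define

$$R_p=\inf_{D}\ \sup_{P\in\mathcal P}\big\|P[r_Dr_D^\top]^{1/2}\big\|_p.\tag{2}$$

Here $R_2$ is the root-mean-square Mahalanobis error on individual features, and $R_\infty\le1$ is its counterpart in the worst direction.

**Plasticity.** Let $\operatorname{err}_P(y\mid f)$ be the smallest $L^2(P)$ error in predicting a scalar target $y$ by an affine function of $f$. The largest gain from the encoder update is

$$\Gamma=\sup_{P\in\mathcal P}\ \sup_{P[y^2]\le1}\big(\operatorname{err}_P(y\mid f)-\operatorname{err}_P(y\mid g)\big).\tag{3}$$

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

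### 3.2 Affine Rigidity of Class Statistics

**Theorem 1 (Affine rigidity).** *Under Assumption 1,*

$$\min\{1,\varepsilon_\infty\}\asymp R_\infty\asymp\Gamma.\tag{4}$$

*Moreover, there is a universal $c_0>0$ such that $\varepsilon_\infty\le c_0$ implies*

$$\varepsilon_p\asymp R_p\qquad\text{for all }2\le p\le\infty.\tag{5}$$

*Proof sketch.* The main step is $R_p\lesssim\varepsilon_p$. If the new moments are predictable, duality shows that each projection of $g$, and also its square, is nearly quadratic in $f$. An inequality for Gaussian polynomials then forces the projection to be nearly affine. This controls moments only. To control features at the same rate, we write a dataset as an average of well-conditioned pieces and apply random signs within each piece. For finite $p$, we linearize around the affine map and remove the remaining infinitesimal rotation by averaging. Appendices A and B give the full proof. □

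**Implication for feature learning.** Equation 4 is a two-sided stability–plasticity law. An update that improves some linear probe by $\Gamma$ forces every rule to err by $\Omega(\Gamma)$ on some class consistent with the memory. For small $\Gamma$, an affine rule attains this order. The class-wise matching of Anonymous (2027) uses the unknown target moments, and its extra freedom is unavailable to a rule that must predict them.

Recoverability through a nonlinear decoder does not avoid this cost. Take $\mathcal X=\mathbb R^d$, $f(z)=z$, $M=I$, and $g(z)=(z_1+|z_2|,z_2,\dots,z_d)$. This update is exactly invertible. Consider independent coordinates, with $z_2$ equal to $0,\pm\sqrt2$ with probabilities $\frac12,\frac14,\frac14$ and the others uniform on $\pm1$. Every affine decoder has squared error at least $1/3$ on $z_1$. Hence every rule has worst-case error $\Omega(1)$.

### 3.3 Optimality of Task-Shared Affine Compensation

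Let $Q$ be the empirical distribution of the current task, and assume $M_Q=Q[\phi\phi^\top]\succ0$. The least-squares map $z\mapsto Wz+b$ is

$$G=Q[\psi\phi^\top]M_Q^{-1}=\begin{pmatrix}1&0\\ b&W\end{pmatrix}.$$

The updated memory $GMG^\top$ has mean $W\mu+b$ and covariance $W\Sigma W^\top$. This is the update of Anonymous (2027) with zero ridge weight. A positive weight adds at most the distance between the two predictions, which the learner can compute.

Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $M^{-1/2}M_QM^{-1/2}$. It requires no old images and is known before the task is trained.

**Theorem 2 (Instance optimality).** *There is a universal $c_1>0$ such that, for every old class satisfying Assumption 1 and $\sqrt\kappa\,\varepsilon_\infty\le c_1$, the matrix $G$ is invertible and*

$$\sup_{P\in\mathcal P}\operatorname{dist}_p\big(GMG^\top,P[\psi\psi^\top]\big)\lesssim\sqrt\kappa\,\varepsilon_p,\qquad 2\le p\le\infty.\tag{6}$$

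*Without the smallness condition, Equation 6 holds with its left side capped at one.*

Appendix C gives the proof. The map $G$ is common to all classes, whereas $\varepsilon_p$ allows a separate optimal rule for each. The current task may have support disjoint from every old class, and $g$ may have been trained on the same samples used to fit $G$.

**Propagation of memory errors.** Consider a class stored exactly at task $s$, with true matrices $M^t$ and memories $\widehat M^t=G_t\widehat M^{t-1}G_t^\top$. Suppose the hypotheses of Theorem 2 hold for $M^{t-1}$ at each later task $t$. Congruence invariance and the triangle inequality give

$$\operatorname{dist}_p(\widehat M^t,M^t)\le\operatorname{dist}_p(\widehat M^{t-1},M^{t-1})+\operatorname{dist}_p(G_tM^{t-1}G_t^\top,M^t).$$

The final error is therefore $O\big(\sum_{t>s}\sqrt{\kappa_t}\,\varepsilon_{p,t}\big)$. Earlier errors are not amplified in this metric.

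### 3.4 Gaussian Classes and Higher-Order Memory

The family $\mathcal P$ contains distributions far from any observed class, and the memory retains only two moments. The next result shows that neither feature is responsible for the lower bound. It does not use Assumption 1.

Let $P_0$ be a class distribution under which $f$ is a nondegenerate Gaussian. Fix $k\ge2$ and $0<\tau\le1$. Let $g$ be any measurable encoder, of any output dimension, with finite moments of order $2k$. Standardize it to mean zero and identity covariance under $P_0$.

Let $\mathcal N$ contain the distributions with $\|dP/dP_0-1\|_{L^2(P_0)}\le\tau$ under which $f$ has the same moments through order $k$. A rule must predict $P[\langle u,g\rangle^j]$ for all unit $u$ and $1\le j\le k$. Its error is the supremum of the absolute errors over $u$, $j$, and $P\in\mathcal N$. Let $\bar\varepsilon$ be the infimum of this error over all rules, and define

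$$\bar R=\sup_{|u|=1}\operatorname{err}_{P_0}\big(\langle u,g\rangle\mid f\big).$$

**Theorem 3 (Rigidity at every moment order).** *There is $c_k>0$, depending only on $k$, such that*

$$\bar\varepsilon\ge c_k\,\tau\bar R.\tag{7}$$

*If $\bar\varepsilon\le c_k\tau$ and $\|dQ/dP_0\|_{L^4(P_0)}\le K$, then transporting the stored moments by the affine least-squares fit on $Q$ has error at most $C_{k,K}\,\bar\varepsilon/\tau$.*

Appendix D gives the proof. Here $\bar R$ is measured on the true class distribution. Sampling from a stored Gaussian through a perfect nonlinear adapter is exact when the class is exactly Gaussian. Once the Gaussian model is uncertain at level $\tau$, the advantage of that procedure over affine compensation is at most of order $1/\tau$ in the regime of the theorem.

## 4 Examples and Reported Measurements

### 4.1 Sharpness and the Role of the Assumptions

**Proposition 1 (Necessity of the condition number).** *Let $\kappa\ge64$ and $0<a\le1/2$. There are two instances satisfying Assumption 1 with the same memory, the same current feature pairs, condition number $\kappa$, and $\varepsilon_p\le4a/\sqrt\kappa$. Any common prediction has error at least $a/2$ on one of them.*

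*Proof.* Take $\mathcal X=\mathbb R^d$, $f(z)=z$, $M=I$, and $Q$ uniform on $\{\pm\kappa^{-1/2}\}\times\{\pm1\}^{d-1}$. The first update adds $az_1$ to the first coordinate. The second adds $a$ times the truncation of $z_1$ to $[-\kappa^{-1/2},\kappa^{-1/2}]$. They agree on the support of $Q$.

The first update is affine, so $\varepsilon_p=0$, and its target is at distance $2\log(1+a)\ge3a/2$ from $I$. By Equation 10 in Appendix A, every target of the second is within $4a/\sqrt\kappa\le a/2$ of $I$. The targets are thus at least $a$ apart. □

In the next two examples, $f(z)=z$ and $M=I$.

**Continuity.** On $\mathbb R^d$, let $g(z)=z$ for $|z|\le L$ and $g(z)=-z$ otherwise. Raw second moments are unchanged and the mean moves by at most $2\sqrt d/L$, so $\varepsilon_\infty\to0$ as $L\to\infty$. A symmetric class with half its covariance from each region has $P[fg^\top]=0$. Hence $R_\infty=1$ for large $L$.

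**Coverage.** On $[-1,1]^d$, every $P\in\mathcal P$ is supported on the vertices. The encoder $g(z)=(z_1,z_1z_2,\dots,z_1z_d)$ therefore has $\varepsilon_\infty=0$. Under the uniform distribution on the vertices, $z_2$ is uncorrelated with $g$, so $R_\infty=1$.

### 4.2 Comparison with Reported Errors

Theorem 1 makes moment error proportional to the root-mean-square feature residual. If only the residual's own variance mattered, the error would scale with its square. Table 1 uses the measurements in Table 7 of Anonymous (2027), where $R_{\rm aff}$ is a normalized squared residual.

Table 1: Reported covariance errors on CIFAR-100 with ten tasks. The last column is our calculation.

| Feature learning | $R_{\rm aff}$ | Covariance error | Error $/\sqrt{R_{\rm aff}}$ |
|---|---|---|---|
| ReFAC | 0.0399 | 0.1859 | 0.93 |
| Direct affine, weight 0.1 | 0.0131 | 0.1022 | 0.89 |
| Direct affine, weight 1 | 0.0019 | 0.0434 | 1.00 |
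| Direct affine, weight 2.5 | 0.0013 | 0.0331 | 0.92 |
| Direct affine, weight 10 | 0.0010 | 0.0239 | 0.76 |

The ratio changes little while $R_{\rm aff}$ varies fortyfold. These measurements concern particular classes and use different normalizations, so they illustrate the scaling without testing the theorem.

## 5 Conclusion

For memories made of class moments, an encoder update can be compensated reliably only to the extent that it is affine. The best attainable error has the same order as the plasticity of the update. One shared least-squares map attains it up to a sharp, observable conditioning factor. Stronger worst-case guarantees for the same update require more information about the old classes or better-conditioned fitting data.

**Limitations.** The results concern moment and score errors, not classification accuracy, and the constants are not optimized. They treat the encoders as fixed and exclude prior knowledge that narrows the set of possible classes, including information memorized in the weights. Equation 4 saturates at errors of order one, which may occur if $\mathcal X$ contains adversarial images. Theorem 3 depends only on behavior under the class distribution, but assumes Gaussian features.

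## AI USE STATEMENT

The statements, proofs, and text of this paper were produced by an AI system. The proofs have not been formally verified, and no new experiments were run.

## A Preliminaries

### A.1 Normalization and Moment Duality

All quantities in Theorems 1 and 2 are invariant under invertible affine changes of either feature space. We therefore take $M=I_n$, with $n=d+1$. Then $f(\mathcal X)$ contains the ball of radius $4\sqrt d$.

In Appendices A–C, measures on $\mathcal X$ are finitely supported. For a signed measure $\sigma$, define the norm

$$\|\sigma\|=\big\||\sigma|[\phi\phi^\top]\big\|_\infty.$$

Call $\sigma$ *null* if $\sigma[\phi\phi^\top]=0$. An *anchor* is a vector $(1,u)\in\mathbb R^n$ with $|u|\le1$, such as $e_0=(1,0)$.

For $m\in\mathbb R^d$ and $S\succeq0$ with eigendecomposition $\sum_{j=1}^ds_jv_jv_j^\top$, the uniform distribution on the $2d$ points

$$m\pm\sqrt{ds_j}\,v_j\tag{8}$$

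has mean $m$ and covariance $S$. It is supported in $m+\operatorname{range}S$, within radius $|m|+\sqrt{d\|S\|_\infty}$. When this radius is at most $4\sqrt d$, we lift the distribution to $\mathcal X$ by choosing preimages under $f$.

**Lemma 1 (Representing measures).** *Let $N$ be symmetric.*

*(a) If $\|N-I\|_\infty\le1/2$, then $N=Q[\phi\phi^\top]$ for some $Q\ge0$. In particular, every positive measure of norm at most $1/2$ is dominated by a member of $\mathcal P$.*

*(b) If a subspace $H$ contains an anchor and the range of $N$, then $N=\sigma[\phi\phi^\top]$ for some $\sigma$ supported on $\{\phi\in H\}$ with $\|\sigma\|\le32\|N\|_\infty$.*

*Proof.* (a) The matrix $N/N_{00}$ encodes a mean of norm at most $1$ and a covariance of norm at most $3$. Apply Equation 8, whose radius is at most $1+\sqrt{3d}$, and multiply by $N_{00}$. To complete a measure $Q'$ of norm at most $1/2$, add one representing $I-Q'[\phi\phi^\top]$.

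(b) Assume $\|N\|_\infty=1$. For the anchor $(1,u)$, set $Z(t,z)=(t,z+tu)$, so that $\|Z^{\pm1}\|_\infty\le2$. Then $Z^{-1}H=\mathbb R\times H_0$ for a subspace $H_0$. Let $\Pi$ be the projection onto $Z^{-1}H$ and $N'=Z^{-1}NZ^{-\top}$. The construction in (a) represents $\Pi\pm N'/8$ by positive measures on $H_0$. Translating them by $u$ gives radius at most $2+\sqrt{3d}\le4\sqrt d$. Their lifts $Q_\pm$ yield $\sigma=4(Q_+-Q_-)$, with norm at most $8\|Z\|_\infty^2\le32$. □

Choose $n$ inputs on which $\psi$ is linearly independent, give them small weights, and complete by Lemma 1(a). This gives $P_0\in\mathcal P$ with $P_0[\psi\psi^\top]\succ0$. We normalize $g$ so that this matrix is $I$, and set

$$\delta_p=\sup_{P\in\mathcal P}\|P[\psi\psi^\top]-I\|_p.$$

The triangle inequality gives $\operatorname{dist}_p(I,P[\psi\psi^\top])\le2\varepsilon_p$. Hence $\delta_p\le4\varepsilon_p$ whenever $\varepsilon_\infty\le1/2$.

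The positive and negative parts of a null measure of norm one have the same moment matrix, of norm $1/2$. Completing both by the same measure gives

$$\|\sigma[\psi\psi^\top]\|_p\le2\delta_p\|\sigma\|\qquad\text{for null }\sigma.\tag{9}$$

**Feature norms.** For a vector function $a$ and $Q\ge0$, let $\|a\|_{Q,p}=\|Q[aa^\top]^{1/2}\|_p$. This is the Schatten norm of the matrix with columns $\sqrt{Q\{x\}}\,a(x)$. Define

$$\nu_p(a)=\sup\{\|a\|_{Q,p}:Q\ge0,\ \|Q\|\le1\}.$$

Lemma 1(a) gives $\sup_{\mathcal P}\|a\|_{P,p}\le\nu_p(a)\le\sqrt2\sup_{\mathcal P}\|a\|_{P,p}$. Directly from the definition,

$$\|\sigma[ab^\top]\|_p\le\|\sigma\|\nu_p(a)\nu_\infty(b),\qquad\nu_p(Ba)\le\|B\|_p\nu_\infty(a),\qquad|a|\le\nu_\infty(a)|\phi|.$$

The $\ell_p$ distance between the singular values of two matrices is at most their Schatten distance (Mirsky, 1960). Since $|\log s^2|\le4|s-1|$ for $s\ge1/2$, every $P\in\mathcal P$ and every $\chi:\mathcal X\to\mathbb R^n$ satisfy

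$$\|\chi-\phi\|_{P,\infty}\le\tfrac12\quad\Longrightarrow\quad\operatorname{dist}_p(I,P[\chi\chi^\top])\le4\|\chi-\phi\|_{P,p}.\tag{10}$$

For a scalar function, write $h\prec\eta$ if $|h|\le\phi^\top D\phi$ on $\mathcal X$ for some $D\succeq0$ with $\operatorname{tr}D\lesssim\eta$. This implies $|\sigma[h]|\lesssim\eta\|\sigma\|$.

**Lemma 2 (Quadratic envelopes).** *(a) If $B$ is symmetric and $\phi^\top B\phi\ge0$ on $\mathcal X$, then $\|B\|_1\le2\operatorname{tr}B$.*

*(b) If $|P[h]-c|\le\eta$ for all $P\in\mathcal P$, then some symmetric $B$ satisfies $|\operatorname{tr}B-c|\le\eta$ and $0\le\phi^\top B\phi-h\prec\eta$.*

*Proof.* (a) Integrate against a positive measure representing $I-\frac12\operatorname{sign}B$.

(b) Let $v=\sup_{\mathcal P}P[h]$. The point $(I,v)$ lies on the boundary of the finite-dimensional convex cone

$$\{(Q[\phi\phi^\top],t):Q\ge0,\ t\le Q[h]\}.$$

A supporting hyperplane gives $(B,\beta)\ne0$ with $\beta t\le\operatorname{tr}(BN)$ for all $(N,t)$ in the cone, and equality at $(I,v)$. Letting $t\to-\infty$ shows $\beta\ge0$. If $\beta=0$, part (a) forces $B=0$, so we may take $\beta=1$. Point masses now give $h\le\phi^\top B\phi$, and $\operatorname{tr}B=v$.

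The same argument for $-h$ gives $\phi^\top B'\phi\le h$ with $\operatorname{tr}(B-B')\le2\eta$. By (a), $D=|B-B'|$ has trace at most $4\eta$. □

### A.2 Gaussian Polynomials

Let $\gamma$ be the standard Gaussian measure and $\|\cdot\|_\gamma$ its $L^2$ norm. Write $q=\sum_jq_j$ for the orthogonal decomposition into Hermite components of degree $j$. We use three dimension-free facts about polynomials $a,b$ of degree at most $m$.

- **(G1)** $\|a\|_{L^4}\le C_m\|a\|_\gamma\le C_m'\|a\|_{L^1}$. In particular, $\|ab\|_\gamma\le C_m^2\|a\|_\gamma\|b\|_\gamma$ (Janson, 1997).
- **(G2)** If $a\ne0$, then $\gamma(|a|\le t\|a\|_\gamma)\le Cmt^{1/m}$ (Carbery & Wright, 2001). Thus $|a|\le\eta$ on a set of measure $1/2$ implies $\|a\|_\gamma\le C_m\eta$.
- **(G3)** If $\deg a\le i$ and $\deg b\le j$, then $\|(ab)_{i+j}\|_\gamma\ge\|a_i\|_\gamma\|b_j\|_\gamma$. This is Bombieri's inequality (Beauzamy et al., 1990), since a leading form $\sum c_\alpha z^\alpha$ gives a top component of squared norm $\sum\alpha!\,c_\alpha^2$.

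**Lemma 3 (Powers detect nonlinearity).** *Let $k\ge2$, and let $q,\tilde q$ have degree at most $k$, with $\|q\|_\gamma\le2$ and $\operatorname{Var}_\gamma q\ge1/2$. Then*

$$\|q-q_0-q_1\|_\gamma\le C_k\|q^k-\tilde q\|_\gamma.$$

*Proof.* Constants here depend only on $k$. Put $\eta=\|q^k-\tilde q\|_\gamma$ and $t_j=\|\sum_{i\ge j}q_i\|_\gamma$, so that $t_{k+1}=0$.

By (G1), $q^k$ is within $O(t_{j+1})$ of $(\sum_{i\le j}q_i)^k$. For $j\ge2$, comparing components of degree $jk>k$ and using (G3) gives

$$\|q_j\|_\gamma^k\lesssim\eta+t_{j+1}.$$

By descending induction, $t_2$ is bounded by a function of $\eta$ and $k$ that tends to zero with $\eta$. Since $t_2\le2$, it suffices to treat small $\eta$. Then $t_2$ is small and $\|q_1\|_\gamma\ge1/2$.

Let $\ell=q_0+q_1$. By (G1), $q^k$ is within $O(t_2^2)$ of $\ell^k+k\ell^{k-1}\sum_{i\ge2}q_i$. Consider the component of degree $k-1+j$, where $j\ge2$. The term $\ell^k$ and the terms with $i<j$ contribute nothing. The terms with $i>j$ contribute $O(t_{j+1})$. By (G3), the term $i=j$ contributes norm at least $k2^{1-k}\|q_j\|_\gamma$. Therefore

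$$\|q_j\|_\gamma\lesssim\eta+t_2^2+t_{j+1}.$$

A second descending induction gives $t_2\lesssim\eta+t_2^2$. The last term is absorbed because $t_2$ is small. □

## B Proof of Theorem 1

### B.1 Moment Rigidity in Operator Norm

**Lemma 4 (Affine moments).** *Suppose $\delta=\delta_\infty$ is below a sufficiently small universal constant. After an orthogonal change of $g$,*

$$\|\sigma[\psi\psi^\top-\phi\phi^\top]\|_\infty\lesssim\delta\|\sigma\|\quad\text{for all }\sigma,\qquad\langle\psi,\phi\rangle\ge\tfrac12|\phi|^2\quad\text{on }\mathcal X.$$

*Proof.* **One direction.** Fix a unit vector $u$ and put $h=\langle u,g\rangle$. Lemma 2(b), applied to $h$ and $h^2$, gives polynomials $q,\tilde q$ of degree at most two with

$$0\le q(f)-h\prec\delta,\qquad0\le\tilde q(f)-h^2\prec\delta,\qquad|\gamma[q]|\le\delta,\qquad|\gamma[\tilde q]-1|\le\delta.$$

Since $\tilde q(f)\ge0$, Lemma 2(a) gives $\gamma[|\tilde q|]\le4$. By Markov's inequality, there is a set of Gaussian measure at least $1/2$ on which $|z|\le4\sqrt d$, $|\tilde q(z)|\le40$, and both dominating quadratic forms are $O(\delta)$.

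For $z$ in this set, choose $x$ with $f(x)=z$. Then $h(x)^2\le40$, so $|q(z)^2-\tilde q(z)|\lesssim\delta$. By (G2), $\|q^2-\tilde q\|_\gamma\lesssim\delta$, and hence $\gamma[q^2]=1+O(\delta)$. Lemma 3 and (G1) give a unit vector $w$ such that $\ell(z)=\langle w,z\rangle$ satisfies

$$\|q-\ell\|_\gamma+\|\tilde q-\ell^2\|_\gamma\lesssim\delta.$$

**From the Gaussian measure to all measures.** For $s\in\{0,1\}$, write

$$\pi_s(z):=\tilde q+2sq+s^2-(\ell+s)^2=a+\langle b,z\rangle+z^\top Az-\operatorname{tr}A,$$

with $A$ symmetric. Then $a^2+|b|^2+2\|A\|_2^2=\|\pi_s\|_\gamma^2\lesssim\delta^2$. Since $\tilde q(f)+2sq(f)+s^2\ge(h+s)^2$, the polynomial $\pi_s$ is nonnegative on $f(\mathcal X)\cap\{\ell=-s\}$.

Let $\Pi=I-ww^\top$. Integrate $\pi_s$ against the distribution in Equation 8 with mean $-sw$ and covariance $\Pi-\operatorname{sign}(\Pi A\Pi)$. It lies in $\{\ell=-s\}$ within radius $1+\sqrt{2d}$, so

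$$0\le a-s\langle b,w\rangle+(s^2-1)w^\top Aw-\|\Pi A\Pi\|_1.$$

Thus $\|\Pi A\Pi\|_1\lesssim\delta$. The matrix $A-\Pi A\Pi$ has rank at most two, so $\|A\|_1\lesssim\delta$ as well. The full coefficient matrix of $\pi_s$ therefore has trace norm $O(\delta)$, and $\pi_s(f)\prec\delta$. Since $\pi_0=\tilde q-\ell^2$ and $\pi_1-\pi_0=2(q-\ell)$,

$$h-\langle w,f\rangle\prec\delta,\qquad h^2-\langle w,f\rangle^2\prec\delta.\tag{11}$$

**One map for all directions.** Let $P_1$ lift the uniform distribution on $\{\pm1\}^d$, and set $U=P_1[gf^\top]$. The bound $P_1[\langle v,\phi\rangle^4]\le3|v|^4$ gives $\|\phi^\top D\phi\|_{L^2(P_1)}\le\sqrt3\operatorname{tr}D$ for $D\succeq0$. By Bessel's inequality and Equation 11,

$$|U^\top u-w|\le\|h-\langle w,f\rangle\|_{L^2(P_1)}\lesssim\delta.$$

This holds for every unit $u$, so all singular values of $U$ are $1+O(\delta)$. Its orthogonal polar factor $O$ is within $O(\delta)$ of $U$, and Equation 11 remains valid with $w$ replaced by $O^\top u$. Replace $g$ by $O^\top g$. Integrating Equation 11 and taking the supremum over $u$ bounds each block of $\sigma[\psi\psi^\top-\phi\phi^\top]$, which proves the first claim.

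**The sign.** Applying the first claim to a point mass gives $\big|\langle\psi,\phi\rangle^2-|\phi|^4\big|\lesssim\delta|\phi|^4$. Hence $|\langle\psi,\phi\rangle|\ge|\phi|^2/2$. The inner product is continuous, never vanishes, and equals $1$ where $f=0$. By connectedness it is positive everywhere. □

### B.2 From Moments to Individual Features

We use Corollary 1.5 of Marcus et al. (2015). If $\sum_iv_iv_i^\top=I$ and $|v_i|^2\le\alpha$, then for every integer $m\ge1$ the vectors can be partitioned into $m$ sets, each satisfying $\|\sum v_iv_i^\top\|_\infty\le(m^{-1/2}+\sqrt\alpha)^2$. Padding with short vectors extends this to $\sum_iv_iv_i^\top\preceq I$.

**Lemma 5 (Feature recovery).** *Let $2\le p\le\infty$. Suppose $\chi:\mathcal X\to\mathbb R^n$ satisfies $\langle\chi,\phi\rangle\ge|\phi|^2/2$ and $\|\sigma[\chi\chi^\top-\phi\phi^\top]\|_p\le\eta\|\sigma\|$ for all $\sigma$. Then $\nu_p(\chi-\phi)\le40\eta$.*

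*Proof.* First suppose that $Q$ places mass $|\phi(x_i)|^{-2}$ on each entry of a finite list $x_i$, with repetitions allowed, and that $\|Q\|\le4$. Let $\phi_i$ and $\chi_i$ be $\phi(x_i)$ and $\chi(x_i)$ divided by $|\phi(x_i)|$. The matrix $\Phi$ with unit columns $\phi_i$ has $\|\Phi\|_\infty\le2$.

Put $\Delta_i=\chi_i\chi_i^\top-\phi_i\phi_i^\top$. For all signs $s_i$, the hypothesis gives $\|\sum_is_i\Delta_i\|_p\le4\eta$. Squaring and averaging over independent signs gives

$$\Big\|\sum_i\Delta_i^2\Big\|_{p/2}\le16\eta^2.$$

Let $Y$ have columns $y_i=\Delta_i\phi_i$. Since $y_iy_i^\top\preceq\Delta_i^2$, we have $\|Y\|_p\le4\eta$. With $a_i=\langle\chi_i,\phi_i\rangle\ge1/2$,

$$y_i=a_i(\chi_i-\phi_i)+(a_i-1)\phi_i,\qquad\langle y_i,\phi_i\rangle=a_i^2-1.$$

Taking the diagonal does not increase a Schatten norm. The second identity therefore gives $\|\operatorname{diag}(a_i-1)\|_p\le\|\Phi^\top Y\|_p\le8\eta$. The first then gives

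$$\|\chi-\phi\|_{Q,p}\le2(4\eta+16\eta)=40\eta.$$

Now take any $Q\ge0$ with $\|Q\|\le1$. Round each mass down to $k_x/(m|\phi(x)|^2)$, with $k_x$ an integer. Apply the partition theorem, with $\alpha=1/m$, to $k_x$ copies of each vector $\phi(x)/(\sqrt m\,|\phi(x)|)$. It writes the rounded measure as an average of $m$ measures of the type just treated. Since $\|\chi-\phi\|_{Q,p}^2$ is convex in $Q$, the bound holds for the rounded measure. Let $m\to\infty$. □

### B.3 The Linearized Problem in Schatten Norms

**Lemma 6 (Infinitesimal rigidity).** *For $r:\mathcal X\to\mathbb R^n$, put $F(\sigma)=\sigma[\phi r^\top+r\phi^\top]$. Let $\eta>0$. Suppose $\|F(P_0)\|_p\le\eta$ and $\|F(\sigma)\|_p\le\eta\|\sigma\|$ for all null $\sigma$. Then there is an antisymmetric $A$ such that, for every $\sigma$ and $N=\sigma[\phi\phi^\top]$,*

$$\|F(\sigma)-(AN-NA)\|_p\lesssim\eta\|\sigma\|.$$

*Proof.* For each symmetric $N$, choose a representing measure $\sigma_N$ by Lemma 1(b) with $H=\mathbb R^n$. Set $L(N)=F(\sigma_N)$. The hypothesis on null measures gives

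$$\|F(\sigma)-L(\sigma[\phi\phi^\top])\|_p\lesssim\eta\|\sigma\|,\qquad\Big\|L\Big(\sum_jc_jN_j\Big)-\sum_jc_jL(N_j)\Big\|_p\lesssim\eta\sum_j|c_j|\,\|N_j\|_\infty.\tag{12}$$

Write $X\approx Y$ if $\|X-Y\|_p\lesssim\eta$. In particular, $L(I)\approx0$.

**Projections.** Let $\Pi$ project onto a subspace $H$, and put $B=L(\Pi)$. We claim that

$$\Pi^\perp B\,\Pi^\perp\approx0.\tag{13}$$

For an anchor $a$, Lemma 1(b) represents $\Pi$ by a measure $\sigma$ on $\{\phi\in H+\mathbb Ra\}$ of norm at most $32$. The compression of $F(\sigma)$ to $H^\perp\cap a^\perp$ is zero. By Equation 12, the compression of $B$ to that space is $\approx0$.

For $a=e_0$, this compression differs from $\Pi^\perp B\Pi^\perp$ by a matrix of rank at most two. It therefore suffices to show $|v^\top Bv|\lesssim\eta|v|^2$ for $v=(v_0,v')\in H^\perp$.

If $v\neq0$ and $|v_0|\le|v'|$, then $v$ is orthogonal to the anchor $(1,-v_0v'/|v'|^2)$, and the bound holds. For a general unit $v$, first suppose $\dim H^\perp\ge2$, and choose a unit $w\in H^\perp\cap e_0^\perp$. The preceding case covers $w$ and $v\pm2w$, and the parallelogram identity gives the bound for $v$.

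If $\dim H^\perp=1$, then $\Pi$ has rank $d\ge2$. Split it into two nonzero orthogonal projections, apply Equation 13 to each, and use Equation 12. The case $H^\perp=0$ is trivial.

**A product rule.** Write $X\circ Y=XY+YX$ and

$$J(X,Y)=L(X\circ Y)-X\circ L(Y)-L(X)\circ Y.$$

The function $J$ is symmetric. By Equation 12,

$$\Big\|J\Big(\sum_jc_jX_j,Y\Big)-\sum_jc_jJ(X_j,Y)\Big\|_p\lesssim\eta\|Y\|_\infty\sum_j|c_j|\,\|X_j\|_\infty.$$

Since $L(\Pi)\approx-L(\Pi^\perp)$, Equation 13 also gives $\Pi L(\Pi)\Pi\approx0$. The identity $\Pi\circ B-B=\Pi B\Pi-\Pi^\perp B\Pi^\perp$ then yields $J(\Pi,\Pi)\approx0$.

The difference of two nested projections is a projection, so polarization gives $J(\Pi,\Pi')\approx0$ for nested pairs. Every symmetric $X$ with $\|X\|_\infty\le1$ equals $\sum_jc_j\Pi_j$ for nested projections with $\sum_j|c_j|\le3$. Hence $J(X,X)\approx0$. Polarizing again gives

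$$J(X,Y)\approx0\qquad\text{whenever }\|X\|_\infty,\|Y\|_\infty\le2.\tag{14}$$

Let $S,V$ be symmetric orthogonal matrices and $K=L(V)$. Equation 14 with $X=Y=V$ gives $VK+KV\approx0$. Apply Equation 14 twice to $V\circ(V\circ S)=2S+2VSV$, and use

$$K\circ(V\circ S)+V\circ(K\circ S)=(V\circ K)\circ S+2KSV+2VSK.$$

The result is

$$L(VSV)\approx KSV+VSK+VL(S)V.\tag{15}$$

**Averaging.** Expanding in a fixed basis in Equation 12 shows $\|L(N)\|_p\le C'\|N\|_\infty$ for some finite $C'$. Rounding arguments to a sufficiently fine finite net thus changes $L$ on the unit ball by $O(\eta)$. We may therefore assume that $L$ is bounded and measurable there.

Let $S=O\operatorname{diag}(s)O^\top$, where $O$ is a Haar orthogonal matrix and $s$ consists of independent uniform signs. Then $VSV$ has the same law as $S$. Averaging over the signs shows $\mathbb E[SBS]=0$ for antisymmetric $B$.

Put $A_0=\mathbb E[SL(S)]$. Multiply Equation 15 on the left by $VSV$ and average:

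$$A_0\approx V\,\mathbb E[S(VK)S]\,V+VK+VA_0V.$$

The symmetric part of $VK$ is $\approx0$, so the first term on the right is $\approx0$. Thus $K\approx VA_0-A_0V$. The symmetric part of each $SL(S)$, and hence of $A_0$, is also $\approx0$. With $A=(A_0^\top-A_0)/2$, we obtain $L(V)\approx AV-VA$ for every $V$.

Every symmetric contraction is a convex combination of symmetric orthogonal matrices. Equation 12 completes the proof. □

### B.4 Completing the Proof

**Compensation and recovery.** Suppose $\varepsilon_\infty\le c_0$, and change $g$ as in Lemma 4. Define the least-squares decoder under $P_0$ and its residual by

$$\Lambda=P_0[\phi\psi^\top],\qquad r=\Lambda\psi-\phi,\qquad\beta_p=\nu_p(r).$$

The first row of $\Lambda$ is $e_0^\top$, so it represents an affine decoder. Also $\|\Lambda\|_\infty\le1$ and $\nu_\infty(\psi)\le\sqrt{2(1+\delta_\infty)}\le2$.

For any matrix $B$, we have $\Lambda-B=P_0[(\phi-B\psi)\psi^\top]$. Consequently $\|\Lambda-B\|_p\le\nu_p(B\psi-\phi)$ and

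$$\beta_p\le3\,\nu_p(B\psi-\phi).\tag{16}$$

This shows $\beta_p\asymp R_p$. Taking $B=I$ and using Lemmas 4 and 5 gives $\beta_\infty\lesssim\delta_\infty$. In particular, every $\beta_p$ is finite.

For this residual,

$$F(\sigma)=\Lambda\,\sigma[\psi\psi^\top]\Lambda^\top-\sigma[\phi\phi^\top]-\sigma[rr^\top].$$

The normal equations $P_0[r\psi^\top]=0$ give $F(P_0)=-2P_0[rr^\top]$. By Equation 9, Lemma 6 applies with any $\eta>2\delta_p+2\beta_\infty\beta_p$. For the resulting $A$, put $r'=r-A\phi$. Then

$$\|\sigma[\phi r'^\top+r'\phi^\top]\|_p\lesssim\eta\|\sigma\|\qquad\text{for all }\sigma.$$

Since $|r'|\le\nu_\infty(r')|\phi|$, Lemma 5 applies to $\chi=\phi+tr'$ for small $t>0$. It gives

$$t\,\nu_p(r')\lesssim t\eta+t^2\nu_p(r')\nu_\infty(r').$$

Dividing by $t$ and letting $t\to0$ yields $\nu_p(r')\lesssim\eta$.

Antisymmetry gives $\|(I+A)^{-1}\|_\infty\le1$, and $(I+A)^{-1}\Lambda\psi-\phi=(I+A)^{-1}r'$. Equation 16 now implies

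$$\beta_p\lesssim\delta_p+\beta_\infty\beta_p.$$

For small enough $c_0$, the last term is absorbed, and

$$\beta_p\lesssim\delta_p\le4\varepsilon_p.\tag{17}$$

Conversely, we may assume $\beta_\infty\le1/2$. Equation 10 with $\chi=\Lambda\psi$ shows that $\Lambda$ is invertible and that $\widehat M=\Lambda^{-1}\Lambda^{-\top}$ has error at most $4\beta_p$. This proves Equation 5.

Now drop the assumption on $\varepsilon_\infty$. If $R_\infty<1/2$, applying Equation 10 to nearly optimal decoders gives $\varepsilon_\infty\le4R_\infty$. Hence $\min\{1,\varepsilon_\infty\}\le4R_\infty$ in all cases. The reverse bound follows from Equation 5 when $\varepsilon_\infty\le c_0$, and from $R_\infty\le1$ otherwise.

**Plasticity.** For $P\in\mathcal P$, let $\Pi_f$ and $\Pi_g$ project $L^2(P)$ onto the spans of the coordinates of $\phi$ and $\psi$. When $P[\psi\psi^\top]\succ0$, both spans have dimension $n$. The sine of their largest principal angle is then

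$$\|\Pi_f-\Pi_g\|_\infty=\|(I-\Pi_f)\Pi_g\|_\infty=\|(I-\Pi_g)\Pi_f\|_\infty=\min_B\|B\psi-\phi\|_{P,\infty}.\tag{18}$$

The inner supremum in Equation 3 is at most the first expression. Choosing $y$ in the range of $\Pi_g$ shows that it is at least the second, so it equals their common value.

If $R_\infty<1$, every $P\in\mathcal P$ has $P[\psi\psi^\top]\succ0$, and $\Gamma\le R_\infty$ follows. If $R_\infty=1$, use $\Gamma\le1$.

For the converse, it suffices to treat $\Gamma\le1/4$. Fix $P\in\mathcal P$ and apply Equation 18 to $(P+P_0)/2$. It gives a matrix $B$ whose residual is at most $\sqrt2\,\Gamma\le1/2$ under both $P$ and $P_0$.

The bound under $P_0$ gives $\|B^{-1}\|_\infty\le2$ and $\|\Lambda-B\|_\infty\le\sqrt2\,\Gamma$, where again $\Lambda=P_0[\phi\psi^\top]$. The bound under $P$ then gives $\|\psi\|_{P,\infty}\le3$. Hence $\|\Lambda\psi-\phi\|_{P,\infty}\le4\sqrt2\,\Gamma$. Since $\Lambda$ does not depend on $P$, we have $R_\infty\le6\Gamma$. This proves Equation 4. □

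## C Proof of Theorem 2

Take $c_1\le c_0$ and keep the notation of Appendix B.4. Since $\Lambda\psi=\phi+r$,

$$\Lambda G-I=Q\big[r\,(M_Q^{-1}\phi)^\top\big].$$

We have $\|r\|_{Q,p}\le\lambda_{\max}(M_Q)^{1/2}\beta_p$ and $\|M_Q^{-1}\phi\|_{Q,\infty}=\lambda_{\min}(M_Q)^{-1/2}$. Therefore

$$\|\Lambda G-I\|_p\le\sqrt\kappa\,\beta_p.$$

By Equation 17, we can choose $c_1$ so that $\sqrt\kappa\,\beta_\infty\le1/2$. Then $G$ is invertible. Apply Equation 10 to $\Lambda G\phi$ and to $\Lambda\psi$. For every $P\in\mathcal P$,

$$\operatorname{dist}_p(GG^\top,P[\psi\psi^\top])=\operatorname{dist}_p\big(\Lambda GG^\top\Lambda^\top,\Lambda P[\psi\psi^\top]\Lambda^\top\big)\le4(\sqrt\kappa+1)\beta_p\lesssim\sqrt\kappa\,\varepsilon_p.$$

If the smallness condition fails, then $\sqrt\kappa\,\varepsilon_p\ge\sqrt\kappa\,\varepsilon_\infty>c_1$, and the capped bound is immediate. □

## D Proof of Theorem 3

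Standardize $f$. Here $\|\cdot\|$ is the $L^2(P_0)$ norm, and constants may depend on $k$. Let $\mathcal V$ be the space of polynomials in $f$ of degree at most $k$. Put $\eta=\bar\varepsilon/\tau$, and fix $h=\langle u,g\rangle$ with $|u|=1$.

**Two classes with the same memory.** For $1\le j\le k$, let $q^{(j)}$ be the projection of $h^j$ onto $\mathcal V$, and let $e=h^j-q^{(j)}$. If $e\ne0$, put $a=e/\|e\|$.

By (G1), the functional $q\mapsto P_0[|a|q]$ on $\mathcal V$ is bounded by $C_k\|q\|_{L^1}$. The Hahn–Banach theorem gives a function $b$ with $|b|\le C_k$ and $|a|-b\perp\mathcal V$. For $t=\tau/(2+C_k)$, consider

$$\frac{dP_\pm}{dP_0}=1+t(|a|\pm a-b).$$

These functions are nonnegative. Their perturbations are orthogonal to $\mathcal V$ and have norm at most $\tau$, so $P_\pm\in\mathcal N$. Since $P_+[h^j]-P_-[h^j]=2t\|e\|$, every rule errs by at least $t\|e\|$ on one of them. Thus

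$$\|h^j-q^{(j)}\|\lesssim\eta,\qquad1\le j\le k.\tag{19}$$

**The lower bound.** Since $\bar R\le1$, we may assume that $\eta$ is small. Then $q=q^{(1)}$ has norm at most $1$ and variance at least $1/2$.

By Markov's inequality, with probability at least $1/2$ we have $|h|\le4$, $|h-q|\lesssim\eta$, and $|h^k-q^{(k)}|\lesssim\eta$. On this event $|q^k-q^{(k)}|\lesssim\eta$. By (G2), $\|q^k-q^{(k)}\|\lesssim\eta$. Lemma 3 now gives an affine function $\ell$ of $f$ with

$$\|h-\ell\|\lesssim\eta.$$

This proves Equation 7.

**The affine fit.** Constants may now also depend on $K$. The same Markov argument gives $|q^{(j)}-\ell^j|\lesssim\eta$ with probability at least $1/2$. By (G2) and Equation 19, $\|h^j-\ell^j\|\lesssim\eta$ for each $j\le k$.

Let $\ell_Q$ be the affine least-squares fit of $h$ under $Q$. It is the $u$-component of the fit of $g$. Put $v=\ell_Q-\ell$, and suppose $v\ne0$. Hölder's inequality and (G2) give $Q(|v|\le s\|v\|)\le K(Cs)^{3/4}$, so $Q[v^2]\gtrsim\|v\|^2$. The normal equations, Hölder's inequality, and (G1) give

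$$Q[v^2]=Q[(h-\ell)v]\le K\|h-\ell\|\,\|v\|_{L^4(P_0)}\lesssim\eta\|v\|.$$

Hence $\|v\|\lesssim\eta$, and (G1) yields $\|h^j-\ell_Q^j\|\lesssim\eta$.

Every $P\in\mathcal N$ has a density of norm at most $\sqrt2$. Therefore $|P[h^j]-P[\ell_Q^j]|\lesssim\eta$. The value $P[\ell_Q^j]$ is determined by the stored moments and is exactly the affine prediction. □
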